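# Harmonizing Data and Moments at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker may hold both $N$ samples of an uncertain vector and its moments up to degree $k$. Sample average approximation (SAA) uses the samples, moment-based distributionally robust optimization (DRO) uses the moments, and harmonizing optimization (HO) averages the two objectives. We determine how well any method can perform with both sources. For convex costs and a fixed dimension $m$ of the uncertainty, we find the minimax regret for every $N$, every $k$ and every number of decision variables, up to a logarithmic factor when $m\in\{3,4\}$. With a bounded number of decision variables, the two errors multiply, giving $1/(k\sqrt N)$. With at least $N$ decision variables and $m\ge5$, the rate is
$$\min\{k^{-1},\ (Nk)^{-2/(m+1)},\ N^{-2/m}\}.$$
The middle regime disappears without convexity in the uncertainty. No weight lets HO improve on the better of the two separate rates, but giving each Chebyshev frequency its own weight attains the optimum. The proof rests on a new entropy bound for convex functions modulo polynomials.

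## 1. Introduction

The distribution in a stochastic program is usually known only in part. When samples are available, SAA optimizes against their empirical distribution (Shapiro et al. 2021). Its error vanishes as the sample grows, but it ignores everything else that is known.

When moments are available, DRO optimizes against the worst distribution consistent with them (Delage and Ye 2010, Wiesemann et al. 2014). This approach needs no samples, but its error does not fall as samples accumulate.

Jin et al. (2025) observe that choosing between these approaches requires knowing whether a sample is large or small, and that no quantitative criterion is at hand. They propose HO, a convex combination of the two objectives; Tsang and Shehadeh (2025) study a similar model. Two questions remain.

(i) What is the best performance attainable from samples and moments together?

(ii) At which sample sizes does each source matter?

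In this paper, we answer both questions in the minimax sense. We keep the standing assumption of Jin et al. (2025) that the cost is convex and Lipschitz in the uncertainty. Our contributions are the following.

(i) We determine the minimax regret as a function of the sample size, the moment degree and the number of decision variables. The lower bound already holds for two-stage linear programs with fixed recourse and random right-hand sides.

(ii) We propose *filtered harmonizing optimization* (FHO), which attains this regret with weights that do not depend on the sample size. It also yields a convex DRO model with a finite-sample cost certificate.

(iii) We prove that HO cannot beat the better of the two separate rates, whatever its weight.

(iv) We locate the boundaries between small, intermediate and large samples. The same boundaries hold when the information consists of probabilities and conditional means on a grid.

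The closest earlier results fall into three groups. *First*, each source is understood on its own. Moments of degree $k$ determine Lipschitz expectations within $O(1/k)$ (see, e.g., Kong and Valiant 2017). The sampling rate $N^{-2/m}$ for convex functions follows from the entropy theorem of Bronshtein (1976).

*Second*, subtracting a polynomial before sampling is the classical method of control variates. For a single integrand, it multiplies the approximation error by the Monte Carlo error (Bakhvalov 1959, Portier and Segers 2019). FHO uses this device. The difficulty in optimization is that the integrand is chosen after seeing the data, and the product rule then fails for large models.

*Third*, several recent models combine moments with data in one ambiguity set (Gao and Kleywegt 2017, Şen et al. 2026, arXiv:2612.46033). Lam and Wang (2026) study when modifications of SAA improve its first-order asymptotics. To our knowledge, none of these works determines the joint rate in $N$ and $k$.

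Section 2 recalls the existing models. Section 3 introduces FHO and establishes its optimality. Section 4 applies the results to assessing data size, and Section 5 concludes. Appendix A collects notation and standard results. The remaining appendices contain the proofs and credit the techniques they adapt.

## 2. Existing Models

Let $\mathcal S=[-1,1]^m$, and let $\mathcal C$ be the set of convex functions on $\mathcal S$ that are $1$-Lipschitz in the Euclidean norm. Throughout, $c$ and $C$ denote positive constants that depend only on $m$.

A *problem with $n$ decision variables* consists of a nonempty compact convex set $\mathcal X\subset\mathbb R^n$ and a continuous cost $f$ on $\mathcal X\times\mathcal S$. We assume that $f(\cdot,\xi)$ is convex for every $\xi$ and that $f(x,\cdot)\in\mathcal C$ for every $x$. For a distribution $\mathbb P$ on $\mathcal S$, write
$$F(x)=\mathbb E_{\mathbb P}[f(x,\xi)],\qquad V^*=\min_{x\in\mathcal X}F(x).$$
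The *regret* of a decision $x$ is $F(x)-V^*$.

The decision-maker observes $N\ge1$ independent samples from $\mathbb P$, with empirical distribution $\mathbb P_0$. The moments of $\mathbb P$ of total degree at most $k\ge1$ are also known. Let $\mathcal D_k$ be the set of distributions on $\mathcal S$ with these moments. For a weight $\lambda\in[0,1]$, the HO model is
$$\min_{x\in\mathcal X}\Big\{(1-\lambda)\,\mathbb E_{\mathbb P_0}[f(x,\xi)]+\lambda\max_{\mathbb Q\in\mathcal D_k}\mathbb E_{\mathbb Q}[f(x,\xi)]\Big\}.\tag{HO}$$
It reduces to SAA at $\lambda=0$ and to DRO at $\lambda=1$.

Our benchmark is the minimax regret
$$R_k(N,n)=\sup_{(\mathcal X,f)}\ \inf_{\hat x}\ \sup_{\mathbb P}\ \mathbb E\big[F(\hat x)-V^*\big].$$
The infimum is over all measurable rules that map the samples and the moments to $\mathcal X$.

## 3. Filtered Harmonizing Optimization

In this section, we define FHO, bound its regret, and show that no rule does better.

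### 3.1. Introduction of FHO

For $\alpha\in\mathbb Z_+^m$, let $T_\alpha(\xi)=\prod_i\cos(\alpha_i\arccos\xi_i)$ be the Chebyshev polynomial. Let $\hat g_\alpha$ be its coefficient in the Chebyshev expansion of $g$. If $k\ge m$, set
$$d=\Big\lfloor\frac{k+m}{2m}\Big\rfloor,\qquad \lambda_\alpha=\prod_{i=1}^m\min\{1,(2-\alpha_i/d)^+\}.$$
If $k<m$, set $\lambda_0=1$ and all other weights to zero.

In both cases, $\Pi g=\sum_\alpha\lambda_\alpha\hat g_\alpha T_\alpha$ is a polynomial of degree at most $k$, so its expectation is known. The FHO objective is
$$\hat F(x)=\mathbb E_{\mathbb P_0}\big[(I-\Pi)f(x,\cdot)\big]+\mathbb E_{\mathbb P}\big[\Pi f(x,\cdot)\big].\tag{FHO}$$
It estimates the expectation of $T_\alpha$ by $(1-\lambda_\alpha)\mathbb E_{\mathbb P_0}[T_\alpha]+\lambda_\alpha\mathbb E_{\mathbb P}[T_\alpha]$. Thus the moments supply the low frequencies and the data supply the high ones.

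To state the rates, define
$$e_k(M)=\min\big\{k^{-1},\ (Mk)^{-2/(m+1)},\ M^{-2/m}\big\},$$
$$r_k(N,n)=\max_{1\le M\le\min\{n,N\}}e_k(M)\sqrt{M/N},$$
where $M$ ranges over integers. The formula for $e_k$ changes branch at $M=k^{(m-1)/2}$ and $M=k^m$.

If $n\ge N$, the *FHO decision* is any minimizer of $\hat F$. If $n<N$, it is the mean of the density on $\mathcal X$ proportional to $\exp(-\beta\hat F)$, where $\beta=\sqrt{nN}/e_k(n)$.

### 3.2. Finite-sample Performance Guarantee

The sampling error of FHO involves only the part of a convex function that polynomials miss. We measure this part by second differences:
$$\Delta_vg(\xi)=g(\xi+v)+g(\xi-v)-2g(\xi),$$
$$\omega(g,t)=\sup\big\{|\Delta_vg(\xi)|:\ \|v\|\le t,\ \xi\pm v\in\mathcal S\big\}.$$
The following theorem is our main technical result.

**Theorem 1.** *Let $m\ge2$, $t>0$ and $0<\epsilon\le1$. The set $\mathcal C$ can be partitioned into at most*
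$$\exp\big(C(1+t\,\epsilon^{-(m+1)/2})\big)$$
*classes such that $\omega(g-g',t)\le16\epsilon$ whenever $g$ and $g'$ belong to the same class.*

By Bronshtein's theorem, describing a convex function within $\epsilon$ takes order $\epsilon^{-m/2}$ bits. Theorem 1, with $t$ of order $1/k$, shows that ignoring polynomials of degree $k$ divides this count by $k\sqrt\epsilon$ for $k^{-2}\le\epsilon\le k^{-1}$.

The reason is that polynomials fail only near sharp creases. Each piece of a crease uses up a definite volume of slopes, and the Lipschitz condition limits the total volume.

Set $L=\log(2\min\{n,N\})$ in two cases: when $m=3$ and $\min\{n,N\}>k$, and when $m=4$ and $\min\{n,N\}>k^4$. Set $L=1$ otherwise.

**Theorem 2.** *For every problem and every $\mathbb P$, the FHO decision $\hat x$ satisfies*
$$\mathbb E[F(\hat x)-V^*]\le CL\,r_k(N,n).$$
*Moreover, with $L$ evaluated at $n=N$,*
$$\mathbb E\Big[\sup_{g\in\mathcal C}\big|(\mathbb E_{\mathbb P_0}-\mathbb E_{\mathbb P})[(I-\Pi)g]\big|\Big]\le CL\,r_k(N,N).\tag{1}$$

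The function $\hat F$ need not be convex, but (1) also gives a convex model. For $\delta\in(0,1)$, let
$$\epsilon_N=C\Big(L\,r_k(N,N)+\frac1k\sqrt{\frac{\log(1/\delta)}N}\Big),$$
$$\mathcal D_{\rm F}=\Big\{\mathbb Q\in\mathcal D_k:\ \sup_{g\in\mathcal C}\big|(\mathbb E_{\mathbb Q}-\mathbb E_{\mathbb P_0})[(I-\Pi)g]\big|\le\epsilon_N\Big\}.$$

**Proposition 1.** *For a sufficiently large constant in $\epsilon_N$, we have $\mathbb P\in\mathcal D_{\rm F}$ with probability at least $1-\delta$. On this event, simultaneously for all problems, the value $\tilde V$ and any solution $\tilde x$ of $\min_{x\in\mathcal X}\sup_{\mathbb Q\in\mathcal D_{\rm F}}\mathbb E_{\mathbb Q}[f(x,\xi)]$ satisfy*
$$F(\tilde x)\le\tilde V\le V^*+2\epsilon_N.$$
*In addition, $\tilde V$ is at most the optimal value of DRO over $\mathcal D_k$.*

By contrast, the ambiguity set $(1-\lambda)\mathbb P_0+\lambda\mathcal D_k$ underlying HO contains no atomless distribution when $\lambda<1$.

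### 3.3. Minimax Optimality

We next show that the rate in Theorem 2 cannot be improved.

**Theorem 3.** *For all $N,k,n\ge1$,*
$$c\,r_k(N,n)\le R_k(N,n)\le CL\,r_k(N,n).$$
*The lower bound holds for two-stage linear programs with fixed recourse and right-hand sides affine in $\xi$.*

The proof also identifies the separate rates. Moments alone give order $1/k$. Data alone give order $r_1(N,n)$, up to a logarithm when $m=4$. A single weight cannot improve on the smaller of these rates.

**Proposition 2.** *For all $N,k\ge1$ and $n\ge2$, there is a problem such that, for every $\lambda\in[0,1]$, any solution $\hat x_\lambda$ of* (HO) *satisfies*
$$\sup_{\mathbb P}\mathbb E[F(\hat x_\lambda)-V^*]\ge c\min\{k^{-1},r_1(N,n)\}.$$

For example, take $n=2$ and $N=k^2$. The worst-case regret of HO is at least of order $N^{-1/2}$, whereas that of FHO is of order $N^{-1}$.

## 4. Assessing Data Size

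Theorem 3 gives a quantitative meaning to small and large samples. If the model is small, in the sense that $n\le k^{(m-1)/2}$, then
$$R_k(N,n)\asymp\frac1k\min\Big\{1,\sqrt{\frac nN}\Big\}.$$
Data become useful at $N\approx n$, and the moments remain useful at every sample size.

If $n\ge N$ and $m\ge5$, there are three regimes.

| Data size | Range | Minimax regret | What attains it |
|---|---|---|---|
| Small | $N\le k^{(m-1)/2}$ | $k^{-1}$ | Moments alone |
| Intermediate | $k^{(m-1)/2}\le N\le k^m$ | $(Nk)^{-2/(m+1)}$ | Both sources |
| Large | $N\ge k^m$ | $N^{-2/m}$ | Data alone |

The separate rates cross at $N=k^{m/2}$. Data therefore start to help well before SAA overtakes DRO, and moments keep helping well after.

In low dimensions, the moments never lose their value. For $n\ge N$, we have
$$r_k(N,n)\asymp\min\{k^{-1},\,k^{-(5-m)/4}N^{-1/2}\},\qquad m=1,2,3.$$

These conclusions do not require moments of high degree. Local first moments give the same rates.

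**Proposition 3.** *Partition $\mathcal S$ into $k^m$ congruent cubes. Suppose that the known information is the probability of each cube and the conditional mean on it. Theorems 2 and 3 remain valid, with $\Pi$ replaced by affine interpolation on each cube.*

The intermediate regime does require convexity in the uncertainty.

**Proposition 4.** *Let $m\ge3$ and $n\ge N$. If $f(x,\cdot)$ is only required to be $1$-Lipschitz, the minimax regret given moments of degree at most $k$ is of order $\min\{k^{-1},N^{-1/m}\}$. The better of SAA and DRO attains this order.*

## 5. Conclusion

Samples and moments are complements in convex stochastic programming. Together they can reduce the regret by a polynomial factor relative to either source alone (Theorem 3). A scalar weight cannot capture this gain (Proposition 2), while frequency-dependent weights can (Theorem 2).

Three questions remain open here. Our bounds leave a logarithmic gap in dimensions three and four. Our constants depend on $m$, so the results do not describe a growing dimension with only a few known moments. Finally, our guarantees are statistical, and we have not determined the computational cost of attaining them.

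## References

Arya, R., Arya, S., da Fonseca, G. D., and Mount, D. M. (2022). Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Transactions on Algorithms*, 18(4).

arXiv:2612.46033. The value of first-order moment information in Wasserstein distributionally robust optimization.

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik MGU*, 4.

Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35(2).

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17(3).

Brudnyi, Yu. A. (1970). A multidimensional analog of a theorem of Whitney. *Mathematics of the USSR-Sbornik*, 11(2).

Caffarelli, L. A. (1996). Boundary regularity of maps with convex potentials II. *Annals of Mathematics*, 144(3).

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics.

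Delage, E. and Ye, Y. (2010). Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Operations Research*, 58(3).

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162.

Gao, R. and Kleywegt, A. J. (2017). Distributionally robust stochastic optimization with dependence structure. arXiv:1701.04200.

Jin, Z., Cheng, J., Long, D. Z., and Pan, K. (2025). Harmonizing SAA and DRO. arXiv:2508.18767.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics*, 45(5).

Lam, H. and Wang, T. (2026). Achieving first-order statistical improvements in data-driven optimization: From no-free-lunch to amplified decision perturbation. arXiv:2608.04312.

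Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. *Journal of Applied Probability*, 56(4).

Şen, B., Selvi, A., Pauphilet, J., and Kuhn, D. (2026). Efficient data fusion in distributionally robust optimization. arXiv:2611.34495.

Shapiro, A., Dentcheva, D., and Ruszczyński, A. (2021). *Lectures on Stochastic Programming*, 3rd edition. SIAM.

Tsang, M. Y. and Shehadeh, K. S. (2025). On the trade-off between distributional belief and ambiguity: Conservatism, finite-sample guarantees, and asymptotic properties. *INFORMS Journal on Optimization*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wiesemann, W., Kuhn, D., and Sim, M. (2014). Distributionally robust convex optimization. *Operations Research*, 62(6).

## Appendix A: Notations

We write $B$ for the Euclidean unit ball, $E^\circ$ for the polar of a convex body $E$, and $\delta_\xi$ for a unit mass at $\xi$. The relation $a\asymp b$ means $cb\le a\le Cb$. Besides standard probability inequalities, we use the following results. For (A1) and (A2), see DeVore and Lorentz (1993).

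**(A1) Jackson's theorems.** Let $d\ge1$. A continuous function $w$ on $[-1,1]$ is uniformly within $C\omega(w,1/d)$ of a polynomial of degree at most $d$. A periodic function of total variation $V$ is within $CV/d$ in $L^1$ of a trigonometric polynomial of degree at most $d$.

**(A2) De la Vallée Poussin means.** Multiplying the $j$th Fourier coefficient by $\min\{1,(2-|j|/d)^+\}$ defines an operator of norm at most $3$ on $L^1$ and $L^\infty$. It fixes trigonometric polynomials of degree at most $d$.

**(A3) Bronshtein's theorem.** For $0<\epsilon\le1$, the set $\{g\in\mathcal C:g(0)=0\}$ has a uniform $\epsilon$-net of size at most $\exp(C\epsilon^{-m/2})$.

**(A4) Convex bodies.** If a convex body $\Sigma\subset\mathbb R^m$ has centroid $0$, then $-\Sigma\subset m\Sigma$ (Minkowski). If $E$ is a symmetric convex body, some centered ellipsoid $K$ satisfies $K\subset E\subset\sqrt m\,K$ (John).

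## Appendix B: Supplement to Section 3

### B.1. Proof of Theorem 1

Constants do not affect $\omega$, so assume $g(0)=0$. Extend $g$ to the convex $1$-Lipschitz function $\xi\mapsto\min_{y\in\mathcal S}\{g(y)+\|\xi-y\|\}$ on $\mathbb R^m$. Set
$$u=g+\tfrac12\|\cdot\|^2,\qquad E(\xi,\epsilon)=\{v:\Delta_vu(\xi)\le\epsilon\}.$$
The set $E(\xi,\epsilon)$ is a symmetric convex body. It lies in $\sqrt\epsilon\,B$ because $\Delta_vu\ge\|v\|^2$. These sets are functional versions of Macbeath regions (see Bárány and Larman 1988).

Writing $E=E(\xi,\epsilon)$, we have three properties.

- **(E1)** $E\subset E(\xi,2\epsilon)\subset2E$.
- **(E2)** If an affine function $\ell$ supports $u$ at $\xi$, then $0\le u-\ell\le\epsilon$ on $\xi+E$.
- **(E3)** If $\xi'\in\xi+E/8$, then $E/4\subset E(\xi',\epsilon)\subset4E$.

Property (E1) holds because $v\mapsto\Delta_vu(\xi)$ is convex and vanishes at $0$. Property (E2) holds because the nonnegative numbers $(u-\ell)(\xi\pm v)$ sum to $\Delta_vu(\xi)$.

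For (E3), let $\xi'\in\xi+E/2$ and $v\in E/2$. By (E2), $\Delta_vu(\xi')\le2\epsilon$, so (E1) gives $E\subset4E(\xi',\epsilon)$. If $\xi'\in\xi+E/8$, this implies $\xi\in\xi'+E(\xi',\epsilon)/2$, and we may exchange the two points.

Fix $h>0$. Call $\xi\in\mathcal S$ *$\epsilon$-sharp* if $\Delta_vu(\xi)>\epsilon$ for some $v$ with $\|v\|\le\epsilon/h$. Since $\Delta_{2v}u\ge2\Delta_vu$, every $\epsilon$-sharp point is $2\epsilon$-sharp. Let $\rho=1/(16\sqrt m)$.

The first lemma counts the sharp regions. It is a functional analogue of the volume-sensitive bound of Arya et al. (2022). We give a direct proof using the centered sections of Caffarelli (1996).

**Lemma 1.** *For $0<\epsilon\le1$, the $\epsilon$-sharp points are covered by at most $Ch^{-1}\epsilon^{-(m-1)/2}$ sets $\xi_i+\rho E(\xi_i,\epsilon)$ whose centers $\xi_i$ are $\epsilon$-sharp.*

*Proof.* Choose sharp points successively, each outside the sets already chosen. It suffices to bound the length of any such sequence. Write $E_i=E(\xi_i,\epsilon)$. We assign a set of slopes $U_i$ to each $\xi_i$ and compare volumes.

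*Step 1: Constructing $U_i$.* For $p\in\mathbb R^m$, let
$$\psi_p(v)=u(\xi_i+v)-u(\xi_i)-p^\top v.$$
The function $p\mapsto\int(\epsilon-\psi_p(v))^+\,dv$ is finite, convex and coercive. Its gradient is $\int_{\{\psi_p\le\epsilon\}}v\,dv$. At a minimizer $p$, the convex body $\Sigma=\{\psi_p\le\epsilon\}$ therefore has centroid $0$.

For $v\in\Sigma$, (A4) gives $\pm v/m\in\Sigma$. Hence $\Delta_{v/m}u(\xi_i)\le2\epsilon$, and $\Sigma\subset2mE_i$. Convexity also gives
$$0=(m+1)\psi_p(0)\le\psi_p(v)+m\psi_p(-v/m),$$
so $\psi_p\ge-m\epsilon$ on $\Sigma$. Define
$$U_i=p+\frac{\epsilon}{4m}E_i^\circ.$$

*Step 2: Each $U_i$ has large volume.* We have $E_i^\circ\supset\epsilon^{-1/2}B$. By sharpness, $E_i$ omits a vector of length at most $\epsilon/h$. Thus $E_i^\circ$ contains a vector of length at least $h/\epsilon$. It also contains the cone with this apex over an orthogonal $(m-1)$-dimensional ball of radius $\epsilon^{-1/2}$. Therefore
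$$\operatorname{vol}(U_i)\ge c\,h\,\epsilon^{(m-1)/2}.\tag{2}$$

*Step 3: The sets $U_i$ have bounded overlap.* For $q\in\mathbb R^m$, let $y_q$ minimize $u(y)-q^\top y$. Let $H_q$ be the set where this function is within $\epsilon/4$ of its minimum, and let $D_q=H_q-H_q$. These objects do not depend on $i$.

Suppose that $q\in U_i$. Then $|\psi_q-\psi_p|\le\epsilon/2$ on $\Sigma$, so $\psi_q\ge\epsilon/2$ on its boundary. Since $\psi_q(0)=0$, convexity gives $\psi_q\ge\epsilon/2$ outside $\Sigma$. It follows that
$$H_q\subset\xi_i+2mE_i,\qquad \min\psi_q\ge-(m+1)\epsilon.$$
The first relation gives $D_q\subset4mE_i$. The second, with convexity, gives $\xi_i\in y_q+4(m+1)D_q$.

Now use the norm with unit ball $D_q$. The points $\xi_i$ with $q\in U_i$ lie in a ball of radius $4(m+1)$. By their successive choice, they are $\rho/(4m)$-separated. Hence there are at most $C$ of them.

Finally, any $q\in U_i$ is a subgradient of $u$ at $y_q\in\xi_i+2mB$, so $\|q\|\le1+3m$. Thus $\sum_i\operatorname{vol}(U_i)\le C$, and (2) proves the lemma. ∎

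Describing each region separately would cost a logarithmic number of bits. We avoid this by describing it relative to a coarser region.

Let $\kappa=32\sqrt m$. A *chart* is a triple $(z,K,\ell)$ consisting of a point, a centered ellipsoid and an affine function. It *fits $u$ at $(\xi,\epsilon)$* if
$$\xi\in z+K,\qquad K\subset E(\xi,\epsilon)\subset\kappa K,\qquad |u-\ell|\le2\epsilon\ \text{ on }z+2K.$$

**Lemma 2.** *For each chart and each $\epsilon>0$, there is a list of at most $C$ charts, called its children, with the following property. If the chart fits $u$ at $(\xi,\epsilon)$, then one child fits $u$ at $(\xi',\epsilon/2)$ for all $\xi'\in\xi+\rho E(\xi,\epsilon/2)$. The list does not depend on $u$ or $\xi$.*

*Proof.* Properties (E1)–(E3) are affinely invariant. After changing coordinates, subtracting $\ell$ and dividing by $\epsilon$, assume that $(z,K,\ell)=(0,B,0)$ and $\epsilon=1$. Put $E=E(\xi,1/2)$, so that $B/2\subset E\subset\kappa B$. We select the three parts of the child from fixed finite lists.

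First, the ellipsoid $K_0$ given by (A4) for $E$ lies between $B/(2\sqrt m)$ and $\kappa B$. By compactness, a fixed finite list contains an ellipsoid $K'$ with $K_0/8\subset K'\subset K_0/4$. Thus
$$4K'\subset E\subset8\sqrt m\,K'.$$

Second, $K'\supset B/(16\sqrt m)$ and $\xi\in B$. A fixed finite net of $B$ therefore contains a point $z'$ with $\xi-z'\in K'/2$.

Third, let $\ell_\xi$ support $u$ at $\xi$. By (E2) and the fitting condition, $|\ell_\xi|\le3$ on $\xi+B$. A fixed finite list therefore contains an affine function $\ell'$ with $|\ell'-\ell_\xi|\le1/2$ on $(\kappa+1)B$.

Let $\xi'\in\xi+\rho E$. Since $\rho E\subset K'/2$, we have $\xi'\in z'+K'$. Property (E3) gives $K'\subset E(\xi',1/2)\subset\kappa K'$. Finally, $z'+2K'\subset\xi+E$, and (E2) gives $|u-\ell'|\le1$ on this set. ∎

We now prove the theorem. By rounding $\epsilon$ down, assume $\epsilon=2^{-j_0}$, and set $h=\epsilon/(2t)$.

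For $j=0,\dots,j_0$, we construct a family $\mathcal A_j$ of charts. Every $2^{-j}$-sharp point $\xi$ will be fitted at $(\xi,2^{-j})$ by a member of $\mathcal A_j$, and every member will fit $u$ at some point at this height.

For $j=0$, note that $B/3\subset E(\xi,1)\subset B$. Take $K=B/\kappa$, let $z$ range over a fixed $1/\kappa$-net of $\mathcal S$, and let $\ell$ be the integer nearest to $u(z)$. These charts suffice, and they belong to a fixed list of size $C$.

Given $\mathcal A_j$, apply Lemma 1 at height $2^{-j-1}$. Each center is also $2^{-j}$-sharp, so it is fitted by a member of $\mathcal A_j$. Lemma 2 supplies one child for each center. These children form $\mathcal A_{j+1}$.

For $j\ge1$, we have $|\mathcal A_j|\le Ch^{-1}2^{j(m-1)/2}$. Given $\mathcal A_j$, there are at most $2^{C|\mathcal A_j|}$ possibilities for $\mathcal A_{j+1}$. Since $m\ge2$, the logarithm of the number of possible final families is at most
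$$C+Ch^{-1}\sum_{j\le j_0}2^{j(m-1)/2}\le C\big(1+t\,\epsilon^{-(m+1)/2}\big).$$

Put $g$ and $g'$ in the same class when their functions $u$ and $u'$ have the same final family. Then $|u-u'|\le4\epsilon$ at every point that is $\epsilon$-sharp for either function.

Let $\|v\|\le t$ and $\xi\pm v\in\mathcal S$. If $\Delta_vu(\xi)$ and $\Delta_vu'(\xi)$ are both at most $\epsilon$, they differ by at most $\epsilon$. Otherwise, suppose that $\Delta_vu(\xi)>\epsilon$. The identity
$$\Delta_{2v}u(\xi\pm v)=\Delta_vu(\xi)+2\Delta_vu(\xi\pm v)+\Delta_vu(\xi\pm2v)$$
shows that $\xi$, $\xi+v$ and $\xi-v$ are all $\epsilon$-sharp for $u$. Hence $|\Delta_v(g-g')(\xi)|\le16\epsilon$. ∎

### B.2. Proof of Theorem 2

Let $\mathcal R=(I-\Pi)\mathcal C$.

*Step 1: Nets of $\mathcal R$.* Suppose first that $k\ge m$. Then $\Pi=\Pi_1\cdots\Pi_m$, where $\Pi_i$ acts on coordinate $i$ and becomes the operator in (A2) under $\xi_i=\cos\theta$. By (A1), (A2) and the identity $I-\Pi=\sum_i\Pi_1\cdots\Pi_{i-1}(I-\Pi_i)$,
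$$\|(I-\Pi)w\|_\infty\le C\omega(w,1/d).\tag{3}$$
Since $1/d\le4m/k$, every element of $\mathcal R$ has norm at most $C/k$.

For $m\ge2$ and $M\ge1$, we claim that
$$\mathcal R\text{ has a uniform }Ce_k(M)\text{-net of size at most }e^{CM}.\tag{4}$$
For the branch $k^{-1}$, use the net $\{0\}$. For the middle branch, use (3) and Theorem 1 with $t=1/d$ and $\epsilon=(Mk)^{-2/(m+1)}$. For the last branch, use (A3), noting that $I-\Pi$ is bounded and annihilates constants.

If $k<m$, then $e_k(M)\asymp M^{-2/m}$ and $\mathcal R$ is uniformly bounded, so (A3) alone gives (4).

*Step 2: Chaining for $m\ge2$.* Let $M=\min\{n,N\}$ and $j_0=\lfloor\log_2M\rfloor$. For $w\in\mathcal R$, let $w_j$ be a nearest point in the net (4) with parameter $2^j$, and put $w_{-1}=0$.

The increment $w_j-w_{j-1}$ takes at most $e^{C2^j}$ values and has norm at most $Ce_k(2^j)$. Define
$$W=\sup_{w\in\mathcal R}\big|(\mathbb E_{\mathbb P_0}-\mathbb E_{\mathbb P})[w_{j_0}]\big|.$$
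Hoeffding's inequality and a union bound at each level give
$$\mathbb E[W]\le C\sum_{j\le j_0}e_k(2^j)\sqrt{2^j/N}\le CL\,r_k(N,n).$$
Indeed, the sum consists of at most three geometric series, with exponents $\frac12$, $\frac12-\frac2{m+1}$ and $\frac12-\frac2m$. An exponent vanishes only in the cases covered by the definition of $L$.

We also have $\|w-w_{j_0}\|_\infty\le Ce_k(M)$. Taking $n=N$ proves (1) for $m\ge2$.

*Step 3: The case $m=1$.* Let $G(\theta)=g(\cos\theta)$. Since $g'$ is monotone and bounded by $1$, the derivative $G'$ has total variation at most $8$ on the circle. The operator in (A2) commutes with differentiation. Hence (A1) and (A2), applied to $G'$ in $L^1$, show that $(I-\Pi)g$ has total variation at most $C/k$.

Integration by parts and the Dvoretzky–Kiefer–Wolfowitz inequality bound the left side of (1) by $C/(k\sqrt N)$. This proves (1). In this case, let $W$ be the supremum in (1).

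*Step 4: Regret.* Write $Z=\hat F-F$. If $n\ge N$, the regret is at most $2\sup_x|Z(x)|$, and (1) applies.

For $n<N$, we use the localization method of Catoni (2007). Steps 2 and 3 give $Z=Z_1+Z_2$, where $|Z_1|\le W$. For each $x$, the variable $Z_2(x)$ is a centered average of independent terms bounded by $Ce_k(n)$. When $m=1$, we take $Z_2=0$.

Normalize $V^*=0$, and let $x^*$ minimize $F$. Let $\gamma$, $\pi$ and $\pi'$ be the probability densities on $\mathcal X$ proportional to $e^{-\beta\hat F}$, $e^{-\beta F/2}$ and $e^{-\beta F}$. All integrals use Lebesgue measure on the affine hull of $\mathcal X$. The substitution $x\mapsto(x+x^*)/2$ and convexity give
$$\int_{\mathcal X} e^{-\beta F/2}\le2^n\int_{\mathcal X} e^{-\beta F}.$$

The density $\gamma$ minimizes $\beta\int\hat F\gamma+\int\gamma\log\gamma$. Comparing it with $\pi'$ and rearranging yields
$$\frac\beta2\int F\gamma\le n\log2+\beta\int Z\pi'-\beta\int Z\gamma-\int\gamma\log\frac\gamma\pi.$$
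The second term on the right has expectation zero. By Jensen's inequality, the last two terms sum to at most
$$\beta W+\log\int e^{-\beta Z_2}\pi.$$
Jensen's inequality and Hoeffding's lemma bound the expected logarithm by $C\beta^2e_k(n)^2/N$. Since $F$ is convex,
$$\mathbb E[F(\hat x)]\le2\,\mathbb E[W]+C\Big(\frac n\beta+\frac{\beta e_k(n)^2}N\Big)\le CL\,r_k(N,n).\qquad∎$$

### B.3. Proof of Proposition 1

Changing one sample changes the supremum in (1) by at most $C/(kN)$. McDiarmid's inequality therefore gives $\mathbb P\in\mathcal D_{\rm F}$ with probability at least $1-\delta$. On this event, $F(\tilde x)\le\tilde V$.

Every $\mathbb Q\in\mathcal D_{\rm F}$ agrees with $\mathbb P$ on $\Pi g$. Thus $|(\mathbb E_{\mathbb Q}-\mathbb E_{\mathbb P})[g]|\le2\epsilon_N$ for all $g\in\mathcal C$, which gives $\tilde V\le V^*+2\epsilon_N$. The last assertion follows from $\mathcal D_{\rm F}\subset\mathcal D_k$. ∎

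### B.4. Proof of Theorem 3

The upper bound is Theorem 2. For the lower bound, fix $1\le M\le\min\{n,N\}$. We construct $M$ perturbations that preserve the moments and apply Assouad's method (see Tsybakov 2009).

Let $s$ be the least positive multiple of $k$ with $s^m\ge M$. Let $J$ be the least positive integer with $J(Js)^{(m-1)/2}\ge M$. Then $J\le s$. Moreover, either $s=k$ or $s\le2M^{1/m}$, so
$$A:=\frac1{48mJs}\ge c\min\{s^{-1},(Ms)^{-2/(m+1)}\}\ge c\,e_k(M).\tag{5}$$

*Step 1: Perturbations.* The normalized Fejér kernel
$$\phi_q(\theta)=\Big(\frac{\sin(q\theta/2)}{q\sin(\theta/2)}\Big)^2$$
is a nonnegative trigonometric polynomial of degree $q-1$ with mean $1/q$. It equals $1$ at $0$ and vanishes at the other multiples of $2\pi/q$ modulo $2\pi$.

Take $q=12s$ and $\theta_l=\pi l/(2q)$. Choose $J$ multiples $a$ of $4$ in $[8s,16s]$, so that $\theta_a\in[\pi/3,2\pi/3]$. Define
$$t_a=\cos\theta_a,\qquad \nu_a=\frac14\sum_{l=0}^{4q-1}(-1)^l\phi_q(\theta_l-\theta_a)\,\delta_{\cos\theta_l}.$$
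These signed measures have four properties.

- The total variation measure $|\nu_a|$ has mass $1$.
- The measure $\nu_a$ annihilates every polynomial $p$ of degree at most $k$. Indeed, $\phi_q(\theta-\theta_a)p(\cos\theta)$ has degree below $2q$, while $(-1)^l=e^{2iq\theta_l}$.
- For chosen indices $a$ and $b$, we have $\nu_a(\{t_b\})=\frac14\mathbf 1\{a=b\}$, by the zeros of $\phi_q$.
- Every node $\cos\theta_l\ne t_a$ is at distance at least $1/(24s)$ from $t_a$.

Let $G=\lceil\sqrt{Js}\rceil$. Since $JG^{m-1}\ge M$, we can choose $M$ distinct points $y_i=(t_a,z)$ with $z\in\{1/G,\dots,1\}^{m-1}$. For each, put $\mu_i=\nu_a\otimes\delta_z$. For $\sigma\in\{\pm1\}^M$ and $0<\eta\le1$, define
$$\mathbb P_\sigma=\frac1M\sum_{i=1}^M\big(|\mu_i|+\eta\sigma_i\mu_i\big).$$
These probability distributions have identical moments of degree at most $k$. They are supported on a common finite set $\mathcal Y$, and $\mathbb P_\sigma(\{y_i\})=(1+\eta\sigma_i)/(4M)$.

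*Step 2: The cost.* Write $\xi=(\xi_1,\xi')$ and set
$$g_0(\xi)=\frac1{2J}\sum_a|\xi_1-t_a|+\frac{\|\xi'\|^2}{4m}.$$
For $y\in\mathcal Y$, let $\ell_y$ support $g_0$ at $y$, using slope zero for any absolute value that vanishes there. Each $\ell_y$ is $1$-Lipschitz. For $y_i=(t_a,z)$ and $y\in\mathcal Y\setminus\{y_i\}$, write $y=(b,z')$. Then
$$g_0(y)-\ell_{y_i}(y)\ge\frac{|b-t_a|}{2J}+\frac{\|z'-z\|^2}{4m}\ge A.\tag{6}$$

Take $\mathcal X=[0,1]^M$, adding unused coordinates if $M<n$, and define
$$f(x,\xi)=\max\Big\{\max_{y\in\mathcal Y}\ell_y(\xi),\ \max_{i\le M}\big[\ell_{y_i}(\xi)+Ax_i\big]\Big\}-\frac A{4M}\sum_ix_i.$$
Writing the maximum with an epigraph variable gives a two-stage linear program of the stated type.

By (6), the maximum equals $g_0(y)+A\sum_ix_i\mathbf 1\{y=y_i\}$ at each $y\in\mathcal Y$. The regret of $x$ under $\mathbb P_\sigma$ is therefore
$$\frac{A\eta}{4M}\sum_{i=1}^M\big|x_i-\mathbf 1\{\sigma_i=-1\}\big|.\tag{7}$$

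*Step 3: Testing.* If $\sigma$ and $\sigma'$ differ in one coordinate, joint convexity of the squared Hellinger distance gives
$$\sum_{y\in\mathcal Y}\Big(\sqrt{\mathbb P_\sigma(\{y\})}-\sqrt{\mathbb P_{\sigma'}(\{y\})}\Big)^2\le\frac{(\sqrt{1+\eta}-\sqrt{1-\eta})^2}M\le\frac{2\eta^2}M.$$
Set $\eta=\sqrt{M/(8N)}$. The two sample laws then have total variation distance at most $\sqrt{2N\eta^2/M}=1/2$, and their moments coincide.

For any rule and a uniformly random $\sigma$, each absolute value in (7) consequently has expectation at least $1/4$. Some $\mathbb P_\sigma$ thus has expected regret at least $A\eta/16$. By (5), this is at least $c\,e_k(M)\sqrt{M/N}$. Maximizing over $M$ completes the proof. ∎

### B.5. Proof of Proposition 2

We use an elementary fact. If $Y$ has mean zero, variance one and bounded fourth moment, then
$$\Pr(Y\ge c)\ge c,\qquad \Pr(Y\le-c)\ge c.\tag{8}$$
Indeed, Hölder's inequality gives $\mathbb E[Y^+]=\mathbb E[Y^-]\ge\frac12(\mathbb E[Y^4])^{-1/2}$, and the Paley–Zygmund inequality applies.

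Choose $M\le\min\{n-1,N\}$ with $M^{-2/m}\sqrt{M/N}\ge c\,r_1(N,n)$, and put $q=6\lceil(M+1)^{1/m}\rceil$. If $k<mq$, then $e_k(M)\ge cM^{-2/m}$, and the problem in Appendix B.4 proves the claim. Assume from now on that $k\ge mq$. We build a cost with two components.

*A component that defeats small weights.* For integers $a\in[q/6,q/3]$, define polynomials by
$$p_a(2\cos\theta)=\phi_q(\theta-2\pi a/q)+\phi_q(\theta+2\pi a/q).$$
They have degree below $q$, are nonnegative on $[-2,2]$, and sum to at most $1$ there. At the nodes $2\cos(2\pi b/q)\in[-1,1]$, with $b$ in the same range, $p_a$ equals $\mathbf 1\{a=b\}$.

Tensor products give points $y_1,\dots,y_{M+1}\in\mathcal S$ and polynomials $\psi_1,\dots,\psi_M$ with $\psi_i(y_j)=\mathbf 1\{i=j\}$. For $x\in[0,1]^M$, the polynomial $\sum_ix_i\psi_i$ is bounded by $1$ on $[-2,2]^m$. Bernstein's inequality bounds its first and second derivatives on $\mathcal S$ by $Cq^2$.

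For $A'=c/q^2$ with $c$ small, the cost
$$f_1(x,\xi)=\frac{\|\xi\|^2}{8m}+A'\sum_{i=1}^Mx_i\Big(\psi_i(\xi)-\frac1{M+1}+\tau\Big)$$
is therefore convex and $\frac12$-Lipschitz in $\xi$. It is also a polynomial in $\xi$ of degree at most $k$.

Let $\mathbb P$ be uniform on $y_1,\dots,y_{M+1}$, and let $N_i$ count the samples at $y_i$. The true coefficient of $x_i$ is $A'\tau$. Its coefficient in (HO) is
$$A'\Big[(1-\lambda)\Big(\frac{N_i}N-\frac1{M+1}\Big)+\tau\Big].$$
The variance of $N_i$ is at least $N/(4M)\ge1/4$, so its standardized fourth moment is at most $7$.

Take $\tau=c/\sqrt{MN}$ with $c$ small. By (8), the HO coefficient is negative with probability at least $c$ whenever $\lambda\le1/2$. The expected regret is then at least $cMA'\tau\ge c\,r_1(N,n)$.

*A component that defeats large weights.* Apply the construction in Appendix B.4 with $M=1$ and $\eta=1$. It gives distributions $\mathbb P_\pm$ with equal moments. Their expectations of $f(1,\cdot)-f(0,\cdot)$ differ by $A/2\ge c/k$. After relabeling the distributions if necessary, one of these two cost functions, say $g_1\in\mathcal C$, satisfies
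$$\mathbb E_{\mathbb P_+}[g_1]-\mathbb E_{\mathbb P_-}[g_1]\ge c/k.$$

Let $v=(1,0,\dots,0)$, and put
$$g=\frac{\xi_1}3+\frac{g_1}6,\qquad \mathbb P=\frac12\mathbb P_-+\frac14(\delta_v+\delta_{-v}).$$
Then $\Gamma=\max_{\mathbb Q\in\mathcal D_k}\mathbb E_{\mathbb Q}[g]-\mathbb E_{\mathbb P}[g]$ is at least $c/k$. Also, $g$ has bounded oscillation, and its variance is at least $c$ because $g(v)-g(-v)\ge1/3$.

For $x_0\in[0,1]$, define
$$f_2(x_0,\xi)=x_0\big(g(\xi)-\mathbb E_{\mathbb P}[g]-\Gamma/4\big).$$
The true coefficient of $x_0$ is $-\Gamma/4$. Its HO coefficient is
$$(1-\lambda)(\mathbb E_{\mathbb P_0}-\mathbb E_{\mathbb P})[g]+(\lambda-1/4)\Gamma.$$
By (8), this is positive with probability at least $c$ whenever $\lambda\ge1/2$. The expected regret is then at least $c/k$.

Finally, use the cost $f_1+f_2$. The expectation of $f_1$ is constant over any set $\mathcal D_k$, so (HO) separates into the two components. Their regrets are nonnegative and add. ∎

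## Appendix C: Supplement to Section 4

### C.1. Proof of Proposition 3

On each cube, let $\Pi w$ be the affine function that interpolates $w$ at one corner and its $m$ neighboring corners. This operator is bounded and fixes affine functions. The given information determines $\mathbb E_{\mathbb P}[\Pi w]$.

Whitney's inequality bounds the best affine approximation error on a cube by $C$ times the largest absolute second difference in that cube (Brudnyi 1970). Thus (3) holds with $\sqrt m/k$ in place of $1/d$. For $m=1$, the total variation of $(I-\Pi)g$ is at most $2/k$ times that of $g'$. The proof of Theorem 2 now applies without further change.

For the lower bound, keep $s$, $J$ and $A$ from Appendix B.4. Divide $[-1,1]$ into intervals of length $1/s$. These refine the given partition because $k$ divides $s$. Choose $J$ midpoints $t_a$, and set
$$\nu_a=\tfrac12\delta_{t_a}-\tfrac14\big(\delta_{t_a-1/(24s)}+\delta_{t_a+1/(24s)}\big).$$
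Each resulting $\mu_i$ lies in one cube and annihilates affine functions, so it preserves the information. The remaining argument is unchanged after replacing $4M$ by $2M$ in the masses, the cost and (7). ∎

### C.2. Proof of Proposition 4

The bound $\|(I-\Pi)g\|_\infty\le C/k$ uses only Lipschitz continuity. Hence DRO has regret at most $C/k$. The regret of SAA is at most twice the $1$-Wasserstein distance between $\mathbb P_0$ and $\mathbb P$. For $m\ge3$, this distance has expectation at most $CN^{-1/m}$ (Fournier and Guillin 2015).

For the lower bound, use Appendix B.4 with $M=N$, $J=G=s$ and $A=1/(48s)$. Replace the cost by
$$f(x,\xi)=\sum_{i=1}^Mx_i\Big[(A-\|\xi-y_i\|)^+-\frac A{4M}\Big].$$
The open balls of radius $A$ around the points $y_i$ are disjoint, and each meets $\mathcal Y$ only at its center. Thus $f(x,\cdot)$ is $1$-Lipschitz and (7) holds. The testing argument gives expected regret at least $cA\ge c\min\{k^{-1},N^{-1/m}\}$. ∎
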